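\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wid}{\mathsf{width}}
\newcommand{\cover}{\mathsf{cover}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\xout}{x_{\mathrm{out}}}

\title{Rounds versus Approximation for Distributed $k$-Center with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Euclidean $k$-center with $z$ outliers when the summaries of $m$ machines are combined along a tree, so that no party sees all of them. Guo and Li showed that a coordinator who hears from every machine can find an $O(1)$-approximation with $(1+\epsilon)z$ outliers, in a constant number of rounds and with communication independent of $n$ and $z$. We show that on a tree, no constant number of rounds gives a constant approximation with small messages, and we determine the tradeoff. Let $\nu=\min\{m,n/(z+1)\}$. For $r$ rounds and any ratio $\alpha\ge 64$, the optimal message size is
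\[
\nu^{\Theta(1/(r\alpha)^2)},
\]
up to factors polynomial in $k$, $1/\epsilon$, $\log n$ and the description length of a point. The same bound, with $\nu=n/(z+1)$, is the space complexity of $r$-pass algorithms for streams with insertions and deletions. Both directions are new even for $z=0$. In that case, polylogarithmic space is attainable exactly when $r\alpha=\Omega(\sqrt{\log n/\log\log n})$.
\end{abstract}

\section{Introduction}

Most distributed clustering algorithms let each machine summarize its data and then cluster the summaries. With $z$ outliers, the natural summaries grow with $z$. Guo and Li~\cite{GL18} removed this dependence by allowing $(1+\epsilon)z$ points to be discarded. In their algorithm for $k$-center, each machine aggregates its points at a few locations, moving every retained point by at most four times a guess of the optimum radius. The coordinator receives $O(km/\epsilon)$ points from the $m$ machines.

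Their motivating example is a crowd of unreliable sensors. In such an application $m$ is itself very large, and no single party can receive $m$ summaries. The usual remedy, in sensor networks as in MapReduce, is to combine summaries along a tree and broadcast the result. For $k$-median and $k$-means without outliers this costs almost nothing, because $(1+\epsilon)$-coresets can be merged and compressed repeatedly. For $k$-center in high dimension, each new aggregation may move a point by another multiple of the optimum, so the guarantee deteriorates with the depth of the tree. Additional rounds could plausibly repair this, since a point that is far from the broadcast centers can report itself. This suggests the following question.

\emph{When summaries are combined along a tree, can a constant number of rounds of small messages give an $O(1)$-approximation for $k$-center with $(1+\epsilon)z$ outliers? If not, what is the tradeoff among rounds, ratio, noise and message size?}

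We answer the first question in the negative. We answer the second for Euclidean space, up to a constant factor in the exponent. The same arguments determine the space needed for $k$-center in dynamic streams with any number of passes.

\subsection{Formulation of Problems}

The input is a multiset $P$ of $n$ points in $[\Delta]^D$ and integers $1\le k\le n$ and $0\le z<n$. Distances are Euclidean, and $d(p,C)=\min_{c\in C}\|p-c\|$. Let $L^*$ be the least radius for which $k$ balls cover all but $z$ points of $P$. The $(k,z)$-center problem asks for the centers of such balls. Requiring centers to lie in $P$ changes $L^*$ by a factor of at most $2$.

\medskip\noindent\textbf{Bi-Criteria Approximation}\quad
An algorithm is an $(\alpha,1+\epsilon)$-approximation if, on every input and with probability at least $2/3$, it outputs at most $k$ centers $C$ such that at most $(1+\epsilon)z$ points have $d(p,C)>\alpha L^*$. We ask only for the centers. One further round determines the radius of their clusters within a factor of $2$.

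\medskip\noindent\textbf{Aggregation Trees}\quad
The set $P$ is divided among $m$ machines, which are the leaves of a rooted tree. In a \emph{round}, every node receives a message from each child and sends one to its parent. The root sends its message to a coordinator, who broadcasts it to all nodes. After the last round the coordinator outputs $C$. Nodes may remember everything they have seen. The \emph{size} of the algorithm is the length $s\ge1$ of a message in bits. A mergeable summary~\cite{ACHPWY13} is a one-round algorithm that works on every tree. In this model we put $\nu=\min\{m,n/(z+1)\}$.

\medskip\noindent\textbf{Dynamic Streams}\quad
A set of points undergoes insertions and deletions, and $P$ is the set at the end. A \emph{round} is a pass over the updates, and the \emph{size} is the memory in bits. In this model we put $\nu=n/(z+1)$.

\medskip
In both models the parameters are known in advance, and a shared read-only random string is free.

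\subsection{Prior Work}

In the centralized setting, Gonzalez~\cite{Gon85} gave a $2$-approximation for $k$-center, and Charikar et al.~\cite{CKMN01} gave a $3$-approximation for $(k,z)$-center with centers in $P$. In the coordinator model, Guha, Li and Zhang~\cite{GLZ17} removed the linear dependence on $z$ by discarding $(2+\epsilon)z$ points. Guo and Li~\cite{GL18} reduced this number to $(1+\epsilon)z$, with ratio $24(1+\epsilon)$. Huang et al.~\cite{HFHXW23} improved the ratio to $14(1+\epsilon)$, and Grunau and Rozho\v{n}~\cite{GR22} gave a polynomial-time counterpart for $k$-means. In all these algorithms the coordinator hears from every machine.

Computation along arbitrary trees was formalized in~\cite{FMSSS10,ACHPWY13}. In low dimension, $(k,z)$-center has coresets that tolerate repeated merging, and also has dynamic streaming algorithms~\cite{BBM23}. Their size is exponential in $D$.

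In insertion-only streams, $O(k)$ stored points give an $O(1)$-approximation for $k$-center~\cite{CCFM04}. With deletions, $k$-median still has a small one-pass algorithm~\cite{BFLSY17}. For $k$-center, Jiang, Krauthgamer and Sapir~\cite{JKS24} obtain ratio $O(\alpha)$ in one pass with space $n^{1/\alpha^2}\poly(k,D,\log n)$, extending Indyk's algorithm for the diameter~\cite{Ind03}. They leave lower bounds as an open problem. With $r$ passes, the technique of sampling points and removing their neighborhoods~\cite{EIM11} gives a constant ratio with a factor $n^{O(1/r)}$ in the space.

The closest lower bounds concern one-pass estimation of the diameter in dynamic streams. Khanna, Padaki, Singal and Waingarten~\cite{KPSW25} prove a bound of $n^{\Omega(1/\alpha)}$ for general metrics. Padaki, Singal and Waingarten~\cite{PSW26} prove $n^{\tilde\Omega(1/\alpha^2)}$ for Euclidean space. These proofs go through linear sketches. They do not cover mergeable summaries, which need not support deletions. Nor can the bounds hold for two passes, where the diameter is easy. For large constant ratios, we know of no earlier lower bound for $k$-center that is polynomial in $n$ and applies to trees or to more than one pass.

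\subsection{Our Contributions}

Our first result is an algorithm whose exponent decreases quadratically in the number of rounds.

\begin{theorem}\label{thm:upper}
Let $r\ge1$, $\alpha\ge64$ and $\epsilon\in(0,1]$. On every aggregation tree, and in dynamic streams, there is a polynomial-time $r$-round $(\alpha,1+\epsilon)$-approximation for $(k,z)$-center of size
\[
\nu^{O(1/(r\alpha)^2)}\cdot\poly\big(k,D,1/\epsilon,\log(n\Delta)\big).
\]
\end{theorem}

The algorithm maps the points to a sphere and collects the points that are extreme in random directions. It removes their neighborhoods and repeats. Extreme points in random directions are Indyk's tool~\cite{Ind03}, and the map consists of the random Fourier features of Rahimi and Recht~\cite{RR07}. The new ingredient is the measure of progress. Sampling reduces the logarithm of the number of remaining points by about $\log s$ per round. We instead track the largest \emph{Gaussian width} of a remaining cluster. This starts at about $\sqrt{\log\nu}/\alpha$ and falls by about $\sqrt{\log s}$ per round.

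Our second result shows that this rate is optimal, even if $2z$ points may be discarded.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $\alpha\ge1$ and $g=\lceil12\alpha\rceil$. Put $t=r$ for trees and $t=2r-1$ for streams, and let $k\ge tg+1$. In dimension $O(\log n)$ and with $\Delta=\poly(n,\alpha)$, every $r$-round $(\alpha,2)$-approximation for $(k,z)$-center has size at least
\[
\frac{\nu^{1/(tg)^2}}{64\,t^7g^4}.
\]
For trees, this holds on the complete binary tree with $m$ leaves. For streams, it holds even if the stream has length $n^{O(\log 2\alpha)}$, no point is inserted twice, and all insertions precede all deletions.
\end{theorem}

Some dependence of $k$ on $r$ is needed, since $k$ rounds suffice to simulate the algorithm of~\cite{Gon85} when $z=0$.

The hard input is a branching random walk with small steps. Along one hidden branch the steps are aligned, so this branch travels far while all other branches only diffuse. Each aligned step is one of many identically distributed steps out of its node, and a short message says almost nothing about it. The hidden branch takes $t$ independent directions in succession. We show that each message uncovers at most one more of its turning points.

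The two theorems have the following consequences.
\begin{itemize}
\item For all constants $r$ and $\alpha$, there is a constant $k$ for which size $\nu^{\Omega(1)}$ is necessary.
\item For $z=0$, $m=n$ and $\alpha\ge64$, size $\poly(k,D,\log(n\Delta))$ is attainable if and only if $r\alpha=\Omega(\sqrt{\log n/\log\log n})$. So a constant ratio takes $\Theta(\sqrt{\log n/\log\log n})$ rounds.
\item Noise enters only through $n/(z+1)$. If a constant fraction of the data is noise, one round of small messages suffices. If $z=n^{0.99}$ and $m=n^{\Omega(1)}$, no constant number of rounds does.
\end{itemize}

\noindent\textbf{Organization}\quad
Sections~\ref{sec:upper} and~\ref{sec:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}. Appendix~\ref{sec:feedback} shows that the first consequence survives when every node may also send unlimited messages to its children.

\paragraph{Notations}
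We write $\TV$ for total variation distance. Two random variables are \emph{$\eta$-close} if their laws are at distance at most $\eta$. We use the following standard facts; see~\cite{BLM13}. A chi-squared variable satisfies
\begin{equation}\label{eq:chi}
\Pr[\chi^2_D>4D]\le e^{-D/2},\qquad \Pr[\chi^2_D\le D/4]\le e^{-D/4}.
\end{equation}
A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $y$ with probability at most $e^{-y^2/2}$. The expected maximum of $n$ centered Gaussians, each of variance at most $\sigma^2$, is at most $\sigma\sqrt{2\ln n}$.

\section{An $r$-Round Algorithm with $(1+\epsilon)z$ Outliers}\label{sec:upper}

We may assume $r,\alpha=O(\log n)$, since larger values do not improve the bound. Put $\beta=\alpha/8\ge8$. We first give a procedure $\cover$ that finds a small subset close to every point of a clusterable set. The main algorithm applies it to random subsamples of $P$.

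\subsection{Covering Points}

The procedure receives a set $X$, an upper bound $n'\ge2$ on $|X|$, an integer $K$, a radius $L>0$ and an error probability $\delta$. For independent standard Gaussian vectors $\omega_1,\dots,\omega_f\in\R^D$, define the unit vector
\[
\phi(p)=\frac1{\sqrt f}\Big(\cos\frac{\ip{\omega_i}{p}}{\beta L},\ \sin\frac{\ip{\omega_i}{p}}{\beta L}\Big)_{i\in[f]}\in\R^{2f}.
\]

\begin{claim}\label{clm:phi}
For a suitable $f=O(\log(n'/\delta))$, with probability at least $1-\delta$ all $p,q\in X$ satisfy:
\begin{enumerate}
\item $\|\phi(p)-\phi(q)\|\le2\|p-q\|/(\beta L)$;
\item if $\|p-q\|\ge2\beta L$, then $\ip{\phi(p)}{\phi(q)}\le3/8$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $y=(p-q)/(\beta L)$. Then $\|\phi(p)-\phi(q)\|^2\le\frac1f\sum_i\ip{\omega_i}{y}^2$, which is distributed as $\|y\|^2\chi_f^2/f$. Also $\ip{\phi(p)}{\phi(q)}=\frac1f\sum_i\cos\ip{\omega_i}{y}$. Its mean is $e^{-\|y\|^2/2}$, which is below $1/7$ when $\|y\|\ge2$. Apply \eqref{eq:chi}, Hoeffding's inequality and a union bound over pairs.
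\end{proof}

The remaining parameters are
\[
\tau=\frac{4\sqrt{2\ln n'}}{\beta r},\qquad
\lambda=2\tau+6\sqrt{\ln 4K}+2,\qquad
N=\big\lceil4e^{\lambda^2}\ln(Kr/\delta)\big\rceil .
\]
Since $\lambda^2\le8\tau^2+O(\log 2K)$, we have
\begin{equation}\label{eq:N}
N\le (n')^{256/(\beta r)^2}\cdot\poly(K,\log(r/\delta)).
\end{equation}

\begin{algorithm}[ht]
\caption{$\cover(X,n',K,L,\delta)$}
\begin{algorithmic}[1]
\STATE draw $\phi$; $U\gets X$; $Q\gets\emptyset$
\FOR{each of $r$ rounds, while $U\neq\emptyset$}
\STATE draw $N$ independent standard Gaussian vectors $\xi\in\R^{2f}$
\STATE for each $\xi$, add to $Q$ a point $p\in U$ whose \emph{score} $\ip{\xi}{\phi(p)}$ is within $1$ of the maximum over $U$ \label{step:max}
\STATE $U\gets\{p\in U: d(p,Q)>3\beta L\}$
\ENDFOR
\STATE \textbf{return} $Q$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cover}
Suppose $X$ can be partitioned into at most $K$ clusters of diameter at most $2L$. With probability at least $1-2\delta$, every $p\in X$ has $d(p,Q)\le3\beta L$.
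\end{lemma}
\begin{proof}
Fix a map $\phi$ satisfying Claim~\ref{clm:phi}. For nonempty $A\subseteq X$, let
\[
\wid(A)=\E_\xi\max_{p\in A}\ip{\xi}{\phi(p)}.
\]
Width is nonnegative and monotone under inclusion. The image of a cluster has diameter at most $4/\beta$, and translating the image does not change the expectation. So every cluster has width at most $(4/\beta)\sqrt{2\ln n'}=r\tau$.

Consider one round. Let $U_1,U_2,\dots$ be the nonempty intersections of $U$ with the clusters, and let $w^*$ be their largest width. We show that any $U_j$ with $\wid(U_j)\ge w^*-\tau$ is removed entirely, except with probability $\delta/(Kr)$.

Fix $p_j\in U_j$ and let $a=\phi(p_j)$. Call $p\in U$ \emph{far} if $\|p-p_j\|\ge2\beta L$. Let $E$ be the set of vectors $\xi$ for which no far point has a score within $1$ of the maximum.

The maximum score over a set is a $1$-Lipschitz function of $\xi$. Hence each of the following holds with probability at least $3/4$:
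\[
\max_{p\in U}\ip{\xi}{\phi(p)}\le w^*+\sqrt{2\ln4K},\qquad
\max_{p\in U_j}\ip{\xi}{\phi(p)}\ge w^*-\tau-\sqrt{2\ln4}.
\]
Suppose both hold, and replace $\xi$ by $\xi+\lambda a$. A point $p\in U_j$ has $\|\phi(p)-a\|\le1/2$, so its score increases by at least $7\lambda/8$. The score of a far point increases by at most $3\lambda/8$. The best point of $U_j$ now beats every far point by at least $\lambda/2-\tau-2\sqrt{2\ln4K}>1$. Therefore, by Cauchy--Schwarz,
\[
\frac12\le\Pr[\xi+\lambda a\in E]
=\E\big[\mathbf 1_E(\xi)\,e^{\lambda\ip{\xi}{a}-\lambda^2/2}\big]
\le\sqrt{\Pr[\xi\in E]}\;e^{\lambda^2/2}.
\]
Thus $\Pr[\xi\in E]\ge e^{-\lambda^2}/4$, and one of the $N$ vectors lies in $E$ except with probability $\delta/(Kr)$. The point collected for that vector is within $2\beta L$ of $p_j$. It is then within $3\beta L$ of all of $U_j$, so $U_j$ is removed.

By a union bound, with probability at least $1-\delta$ every round either empties $U$ or lowers $w^*$ by more than $\tau$. Since $0\le w^*\le r\tau$, the set $U$ is empty after $r$ rounds.
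\end{proof}

\subsection{The Main Algorithm}

We reduce the number of outliers by subsampling, an idea that goes back to~\cite{COP03}. If $z=0$, set $q=T=1$ and $z'=0$. Otherwise, for a large constant $c$, set
\[
q=\frac{\epsilon}{8z},\qquad T=\Big\lceil\frac{ck\ln 2n}{\epsilon^3}\Big\rceil,\qquad z'=\Big\lfloor\Big(1+\frac\epsilon4\Big)\frac{\epsilon T}8\Big\rfloor .
\]
Let $K=k+z'$ and $\delta=1/(100T)$. Let $n'=100Tqn$ for streams, and $n'=\min\{2mK,100Tqn\}$ for trees. In both cases $n'\le\nu\cdot\poly(k,1/\epsilon,\log n)$. We assume $n>(1+\epsilon)z$, since otherwise any output is correct.

\begin{algorithm}[ht]
\caption{The main algorithm}
\begin{algorithmic}[1]
\STATE form $P^1,\dots,P^T$ by placing each point of $P$ in each $P^b$ independently with probability $q$
\STATE for streams, let $X^b=P^b$; for trees, every machine keeps the first $K$ points of a farthest-first traversal of its share of $P^b$, and $X^b$ is the set of kept points
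\STATE in parallel, run $\cover(X^b,n',K,L,\delta)$ for all $b\in[T]$ and all powers of two $L\in[\frac1{8\beta},2\Delta\sqrt D]$
\STATE let $Q^b\subseteq X^b$ be the union over $L$ of the outputs, and let $Q$ be the multiset sum of $Q^1,\dots,Q^T$
\STATE \textbf{return} the centers $C\subseteq Q$ found by the $3$-approximation of~\cite{CKMN01} for $(k,z')$-center on $Q$
\end{algorithmic}
\end{algorithm}

Fix an optimum solution. For a nonempty $C\subseteq P$ with $|C|\le k$, let $F_C$ consist of the $\lfloor(1+\epsilon)z\rfloor+1$ points of $P$ farthest from $C$, with ties broken in a fixed order.

\begin{claim}\label{clm:sample}
With probability at least $0.97$, all of the following hold.
\begin{enumerate}
\item The samples contain at most $z'$ optimum outliers in total, counted with multiplicity.
\item For every $C$, more than $z'$ of the samples meet $F_C$.
\item $|X^b|\le n'$ for every $b$.
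\end{enumerate}
\end{claim}
\begin{proof}
The case $z=0$ is immediate, so let $z\ge1$. The count in Property 1 has mean at most $\epsilon T/8$. A given sample meets $F_C$ with probability at least
\[
1-e^{-(1+\epsilon)\epsilon/8}\ge(1+\epsilon)\Big(1-\frac\epsilon8\Big)\frac\epsilon8\ge\Big(1+\frac{3\epsilon}4\Big)\frac\epsilon8 .
\]
By Chernoff bounds, Property 1, and Property 2 for a single $C$, each fail with probability $e^{-\Omega(\epsilon^3T)}$. There are at most $n^k$ sets $C$. Property 3 follows from Markov's inequality for $\sum_b|P^b|$ and, on trees, from $|X^b|\le mK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the properties in Claim~\ref{clm:sample}. Each $P^b$ is covered by $K$ balls of radius $L^*$. Among any $K+1$ of its points, two are therefore within $2L^*$ of each other. It follows that every point of $P^b$ is within $2L^*$ of $X^b$.

If $L^*>0$, then $L^*\ge1/2$ and some guess $L$ lies in $[L^*,2L^*)$. If $L^*=0$, we use the smallest guess, for which $3\beta L<1$ and hence covering means equality. Apply Lemma~\ref{lem:cover} to this guess for every $b$. With probability at least $0.98$, every point of every $P^b$ is within $(6\beta+2)L^*$ of $Q^b$.

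By Property 1, the $(k,z')$-center instance $Q$ has a solution of radius $2L^*$ with centers in $Q$. So at most $z'$ elements of $Q$ are farther than $6L^*$ from the output $C$. Suppose that more than $(1+\epsilon)z$ points of $P$ were farther than $(6\beta+8)L^*$ from $C$. Then all of $F_C$ would be. By Property 2, more than $z'$ of the sets $Q^b$ would contain a point farther than $6L^*$ from $C$, a contradiction. As $6\beta+8\le\alpha$, the output is correct.

It remains to implement Step~\ref{step:max} of $\cover$. Whether a point of $X$ belongs to $U$ is determined by the points collected in earlier rounds. On a tree, each node forwards, for each $\xi$, the point of highest score that it has received.

In a stream, we choose the samples by a random function of the point. For each $\xi$ we divide the points into $O(1+\|\xi\|)$ buckets according to the integer part of their score. Each bucket has an $\ell_0$-sampler~\cite{JST11}. This structure uses $\poly(D\log\Delta)\log(1/\delta')$ bits and, except with probability $\delta'$, returns a surviving point or correctly reports that there is none. We take the point returned by the highest nonempty bucket. We abort if some $\|\xi\|$ exceeds a polylogarithmic threshold, and we choose this threshold and $\delta'$ so that the additional error is at most $0.02$.

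The size bound follows from \eqref{eq:N}, and all steps take polynomial time.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\subsection{The Hard Instance}

Let $\gamma$ be the Gaussian distribution on $\R^D$ with mean $0$ and covariance $I/D$. Fix integers $h,M\ge2$ and put $\theta=\pi/(2h)$. Consider the complete $M$-ary tree of depth $H=th$. Its root has a \emph{position} $o_0\sim\gamma$, and each edge has a \emph{direction} in $\R^D$. If a node has position $v$, then the child along an edge of direction $y$ has position $v\cos\theta+y\sin\theta$. We write $x$ for the list of leaf positions.

In the \emph{null tree}, all directions are independent samples from $\gamma$.

To obtain the \emph{planted tree with $t$ segments}, we also draw independent \emph{waypoints} $o_1,\dots,o_t\sim\gamma$ and a uniformly random root-to-leaf path $w_0,\dots,w_H$. For $j=(i-1)h+l$ with $0\le l<h$, put
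\[
v_j=o_{i-1}\cos l\theta+o_i\sin l\theta,\qquad
u_j=-o_{i-1}\sin l\theta+o_i\cos l\theta .
\]
We overwrite the direction of the edge $w_jw_{j+1}$ by $u_j$, for every $j<H$. The construction has three properties.
\begin{itemize}
\item The node $w_j$ has position $v_j$, and the leaf $w_H$ has position $o_t$. We call $o_t$ the \emph{target}.
\item For each $j$, the vectors $v_j$ and $u_j$ are independent with law $\gamma$, by rotation invariance.
\item The subtree of $w_h$ is a planted tree with $t-1$ segments and root position $o_1$. It is independent of $(o_0,w_h)$. Given $(o_0,o_1,w_h)$, the leaf positions outside this subtree are independent of the subtree.
\end{itemize}

\begin{lemma}\label{lem:geometry}
Let $h=tg^2$. With probability at least $1-M^He^{-D/2}$, every leaf of the planted tree is within $4.5/g$ of the position of one of the $tg+1$ nodes $w_j$ with $j$ divisible by $tg$.
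\end{lemma}
\begin{proof}
Fix the path and a leaf. Let $w_j$ be the last ancestor of the leaf on the path, and let $j'$ be the largest multiple of $tg$ not exceeding $j$. The edges between $w_{j'}$ and $w_j$ belong to one segment. The positions of $w_{j'}$ and of the leaf are jointly Gaussian, each has law $\gamma$, and their correlation in each coordinate is $\cos((j-j')\theta)\cos^{H-j}\theta$. Their difference therefore has covariance $\sigma^2I/D$, where
\[
\sigma^2=2-2\cos((j-j')\theta)\cos^{H-j}\theta\le(tg\theta)^2+H\theta^2=\frac{\pi^2}{2g^2}.
\]
By \eqref{eq:chi}, its norm is at most $2\sigma<4.5/g$ except with probability $e^{-D/2}$.
\end{proof}

We say that a set $C$ of at most $k$ points \emph{finds the target} if $d(o_t,C)\le1/2$. Among balls of a given radius, the one centered at the origin has the largest Gaussian measure. By \eqref{eq:chi}, a set $C$ independent of $o_t$ thus finds the target with probability at most $ke^{-D/4}$.

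\subsection{One Round Does Not See the Path}

For a node $w$, let $\xin$ be the positions of the leaves in its subtree, and let $\xout$ be the other leaf positions. The following definition captures what the first message has in common in our two models.

\begin{definition}
A randomized map $\Psi(x)$ is \emph{$S$-narrow} if, for every node $w$, there are a random variable $W$ independent of $x$, a function $\mu$ with at most $2^S$ values, and a function $\Lambda$, such that for every $x$ the variable $\Psi(x)$ has the same law as $\Lambda(\mu(\xin,W),\xout,W)$.
\end{definition}

Put $\eta=\sqrt{S/M}$. Let $\mathcal E_j$ be the experiment in which we draw $\Omega=(o_0,\dots,o_t,w_0,\dots,w_H)$ as above but overwrite only the first $j$ edges of the path. Then $\mathcal E_0$ gives the null tree and $\mathcal E_H$ gives the planted tree. Let $\rho_j$ be the array of directions in the subtree of $w_j$.

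\begin{lemma}\label{lem:hybrid}
Let $\Psi$ be $S$-narrow and let $1\le j\le H$. Then $(\Omega,\rho_j,\Psi(x))$ in $\mathcal E_j$ is $\eta$-close to $(\Omega,\rho',\Psi(x))$ in $\mathcal E_{j-1}$, where $\rho'$ is an array of fresh independent samples from $\gamma$.
\end{lemma}
\begin{proof}
Condition on the node $w=w_{j-1}$ and on its position $v_{j-1}$. For $a\in[M]$, let $B_a$ consist of the direction of the $a$th edge out of $w$ and all directions below that edge. Let $J$ be the index of the child $w_j$. Since $u_{j-1}\sim\gamma$ is independent of $v_{j-1}$, in both experiments $B_1,\dots,B_M$ are independent arrays of independent samples from $\gamma$. The index $J$ is uniform and independent of them.

Take $W$ and $\mu=\mu(\xin,W)$ from the definition of narrowness at $w$. The value $\mu$ is a function of $(B_1,\dots,B_M,W)$. By independence, the mutual informations satisfy
\[
\sum_{a}I(B_a;\mu,W)\le I(B_1,\dots,B_M;\mu\mid W)\le S .
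\]
By Pinsker's inequality and concavity, $(J,B_J,\mu,W)$ is $\eta$-close to $(J,B',\mu,W)$, where $B'$ is an independent copy of $B_1$.

In $\mathcal E_j$ we have $(u_{j-1},\rho_j)=B_J$. In $\mathcal E_{j-1}$ the pair $(u_{j-1},\rho')$ is such an independent copy. In both experiments, given $(J,u_{j-1})$, the pair $(\Omega,\xout)$ is independent of $(B_1,\dots,B_M,W,\rho')$, and its conditional law is the same. Appending $(\Omega,\xout)$ therefore does not increase the distance. Finally, we may take $\Psi(x)=\Lambda(\mu,\xout,W)$.
\end{proof}

Applying the lemma repeatedly gives the two statements that we need.

\begin{corollary}\label{cor:blind}
Let $\Psi$ be $S$-narrow.
\begin{enumerate}
\item[(a)] $(\Omega,\Psi(x))$ in $\mathcal E_H$ is $H\eta$-close to $(\Omega,\Psi(x))$ in $\mathcal E_0$.
\item[(b)] $(\Omega,\rho_h,\Psi(x))$ in $\mathcal E_h$ is $h\eta$-close to $(\Omega,\rho',\Psi(x))$ in $\mathcal E_0$.
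\end{enumerate}
\end{corollary}

\subsection{Eliminating Rounds}

We define two games on the planted tree with $t$ segments. In both, all randomness of the players is a public string $R$. There are $t$ steps, and their message lengths $s_1,\dots,s_t$ sum to at most $S$. The goal is to output at most $k$ points that find the target.

\medskip\noindent\textbf{The tree game}\quad
Each leaf knows its position, and the coordinator knows $o_0$. The steps are rounds of aggregation. After each round the coordinator broadcasts everything it knows, including $o_0$. The coordinator gives the output.

\medskip\noindent\textbf{The difference game}\quad
Let $G$ be a finite abelian group. Each leaf contributes an element of $G$, which is a fixed function of its position; different leaves may use different functions. Let $[x]$ be the sum of the contributions, so that $[x]=[\xin]+[\xout]$. The \emph{speaker} gets a uniform $A\in G$ that is independent of the tree. The \emph{listener} gets $Z=A-[x]$ and $o_0$. They alternate $t$ messages, beginning with the speaker. The recipient of the last message gives the output.

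\begin{claim}\label{clm:narrow}
Let $\pi$ be the first message of the root, or of the speaker. The map $x\mapsto(R,\pi)$ in the tree game and the map $x\mapsto(R,Z,\pi)$ in the difference game are $S$-narrow.
\end{claim}
\begin{proof}
In the tree game, take $W=R$ and let $\mu$ be the first message of $w$. In the difference game, write $\pi=\pi(R,A)$ and take $W=(R,V)$ with $V$ uniform in $G$. For every $x$, the pair $(V+[\xin],V-[\xout])$ has the law of $(A,Z)$. So we can take $\mu=\pi(R,V+[\xin])$.
\end{proof}

The next lemma is a round elimination argument in the sense of~\cite{MNSW98}. For the difference game, the first message is generated by its recipient, as in the message switching of~\cite{CR10}. We also use \emph{correlated sampling}~\cite{KT02}. For every finite set there is a random function $\mathsf{cs}$, from distributions on the set to its elements, such that $\mathsf{cs}(F)\sim F$ and
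\begin{equation}\label{eq:cs}
\TV(F,F')\le\Pr[\mathsf{cs}(F)\ne\mathsf{cs}(F')]\le2\,\TV(F,F')\qquad\text{for all }F,F'.
\end{equation}

\begin{lemma}\label{lem:games}
In either game, the target is found with probability at most $ke^{-D/4}+2t^2h\eta$.
\end{lemma}
\begin{proof}
We use induction on $t$, keeping $h,M,S$ fixed. If $t=1$, the output is a function of $o_0$ and of the narrow map in Claim~\ref{clm:narrow}. In $\mathcal E_0$ these are independent of $o_1$, so Corollary~\ref{cor:blind}(a) gives the bound.

Let $t\ge2$. We construct a strategy for $t-1$ segments whose success probability is lower by at most $2th\eta$. This suffices, since $2(t-1)^2+2t\le2t^2$.

The new players draw $R$, $o_0$ and $w=w_h$ publicly, and they regard their instance as the subtree of $w$. Thus their leaf positions are $\xin$, their root position is $o_1$, and the target is unchanged. A player who knows $o_1$ knows the conditional law $\mathcal D$ of $\xout$ given $(o_0,o_1,w)$. This law is the same in $\mathcal E_h$ and $\mathcal E_H$. The two experiments differ only in whether the subtree of $w$ is null or planted.

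\smallskip\emph{The tree game.}
Let $\mu$ be the first message of $w$. Let $F$ be the law of $\pi$ when $R$ and $\mu$ are fixed and $\xout\sim\mathcal D$. Let $F_0$ be the law of $\pi$ on a null tree, given $R$ and $o_0$.

The new players draw $\pi\sim F_0$ publicly and treat $(o_0,\pi)$ as the first broadcast. Each node of the subtree can then send its old first and second messages together, in one round. The new coordinator knows $o_1$ and receives $\mu$. It draws $\xout\sim\mathcal D$ conditioned on the old root's first message being $\pi$, or arbitrarily if this event has probability zero. From then on it simulates the old coordinator and all nodes outside the subtree. The new strategy has $t-1$ rounds, with lengths $s_1+s_2,s_3,\dots,s_t$.

If $\pi$ were drawn from $F$, this would reproduce the old game exactly. So the loss is at most $\E\,\TV(F,F_0)$, computed in $\mathcal E_H$. In $\mathcal E_h$, this expectation is at most $h\eta$ by Corollary~\ref{cor:blind}(b). For fixed $o_0$ and $w$, the quantity $\TV(F,F_0)\in[0,1]$ is a function of $(o_1,R,\mu)$, and $\xin\mapsto(R,\mu)$ is $S$-narrow. Corollary~\ref{cor:blind}(a), applied to the subtree, shows that passing to $\mathcal E_H$ adds at most $(t-1)h\eta$. The loss is at most $th\eta$.

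\smallskip\emph{The difference game.}
The players exchange roles, and we negate the contributions of the leaves. So the new speaker holds a uniform $Z$ that is independent of the subtree, and the new listener holds $V=Z+[\xin]$ and $o_1$. This is consistent with the old game, in which $Z$ is also uniform and independent of the tree. Define
\begin{align*}
F&=\text{the law of }\pi(R,V+[\xout])\text{ for }\xout\sim\mathcal D,\\
F_0&=\text{the law of }\pi(R,Z+[x'])\text{ for a null tree $x'$ with root position }o_0.
\end{align*}
The new listener knows $F$, and the new speaker knows $F_0$.

The new speaker draws $\pi\sim F_0$ and sends it together with the old listener's reply to $\pi$. The new listener draws $\xout\sim\mathcal D$ conditioned on $\pi(R,V+[\xout])=\pi$, or arbitrarily if this is impossible. It then continues as the old speaker, with input $A=V+[\xout]$. As before, there are $t-1$ messages of the same total length, and the loss is at most $\E\,\TV(F,F_0)$ in $\mathcal E_H$. In $\mathcal E_h$, this expectation is at most $h\eta$ by Corollary~\ref{cor:blind}(b).

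This time neither player can compute $\TV(F,F_0)$, so we transfer the bound by a test that uses one message. Add $\mathsf{cs}$ to the public string, and let the new speaker send $\mathsf{cs}(F_0)$. This message has $s_1$ bits and depends only on $Z$ and the public string. By Claim~\ref{clm:narrow}, for fixed $w$ the map from $\xin$ to the public string, $V$ and $\mathsf{cs}(F_0)$ is $S$-narrow. Together with $o_1$, it determines whether $\mathsf{cs}(F)\ne\mathsf{cs}(F_0)$.

By \eqref{eq:cs}, this event has probability at most $2h\eta$ when the subtree is null. By Corollary~\ref{cor:blind}(a), it has probability at most $(t+1)h\eta$ when the subtree is planted. The first inequality in \eqref{eq:cs} now bounds the loss by $(t+1)h\eta\le2th\eta$. In both games, we finish by applying the induction hypothesis for each value of $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:final}

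Set $h=tg^2$, so that $H=(tg)^2$, and set $D=\lceil4\ln100n\rceil$. Suppose an algorithm has size $s<\nu^{1/H}/(64t^7g^4)$. Let $M$ be the largest power of two with $M^H\le\nu/2$. Then $M>\nu^{1/H}/4>16t^3H^2s$. With $S=ts$, we get $2t^2h\eta=2tH\sqrt{ts/M}<1/2$. By Lemma~\ref{lem:games}, no strategy finds the target with probability above $0.51$. We use the algorithm to do better.

Round every leaf position to the grid of spacing $1/(2g\lceil\sqrt D\rceil)$, which moves it by at most $1/(4g)$. A position of norm greater than $2$ is sent to the origin instead. By a volume bound, the rounded points lie in a fixed set $\Gamma$ of size $O(g)^D$. Give each leaf a fixed multiplicity of at least $2z+2$, so that the multiplicities sum to $n$. This is possible because $M^H\le n/(2z+2)$.

By Lemma~\ref{lem:geometry} and \eqref{eq:chi}, with probability at least $0.99$ all leaves have norm at most $2$ and are covered by $k$ balls of radius $4.5/g$. Assume this. In the instances below, every input point is within $1/(2g)$ of the position of its leaf, so $L^*\le5/g$. A correct output discards at most $2z$ points, so it covers one of the points of $w_H$ within $\alpha L^*$. Hence
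\[
d(o_t,C)\le\frac{5\alpha}g+\frac1{2g}<\frac12 ,
\]
and the output finds the target.

\smallskip\emph{Trees.}
Choose a subtree of the binary tree with $M^H$ leaves, and give each of its machines the points of one leaf. The other machines are empty, and the coordinator simulates everything outside the subtree. Grouping every $\log_2M$ levels into one gives a strategy for the tree game with $t=r$. It succeeds with probability at least $2/3-0.01$, a contradiction.

\smallskip\emph{Streams.}
We hide the input under a uniform mask, a device also used in reductions from streaming to sketching~\cite{HLY19}. Let $B=100n$ and $G=\Z_B^{\Gamma}$. Let $y\in\Z^\Gamma$ be the multiplicity vector of the rounded input, and let $[x]=y\bmod B$. We represent the entries of $A$ and $Z$ by $0,\dots,B-1$. For $p\in\Gamma$ and $1\le c<B$, let the \emph{$c$th copy} of $p$ be the point $(p,c/(4gB))\in\R^{D+1}$. We identify $\R^D$ with the hyperplane whose last coordinate is zero.

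The speaker inserts copies $1,\dots,A_p$ of every $p\in\Gamma$. The listener then deletes copies $1,\dots,Z_p$ of every $p$. We have $A_p\ge y_p$ for all $p$, except with probability $\sum_py_p/B=0.01$. In that case the stream is legal and leaves exactly $y_p$ distinct copies of each $p$. Its length is at most $2B|\Gamma|=n^{O(\log2\alpha)}$.

The players simulate $r$ passes by exchanging the memory contents $2r-1=t$ times. The listener projects the output onto $\R^D$, which does not increase its distance to $o_t$. They succeed with probability at least $2/3-0.02$, again a contradiction.

\smallskip
In both cases, scaling by $4gB\lceil\sqrt D\rceil$ and translating puts all points on an integer grid of side $\poly(n,\alpha)$. \qed

\section{Conclusion}

We have shown that the size needed for Euclidean $(k,z)$-center has exponent $\Theta(1/(r\alpha)^2)$, both on aggregation trees and in dynamic streams. Up to constant factors, rounds and approximation are interchangeable. The constant-round, constant-factor guarantee of~\cite{GL18} thus depends on having a party that reads many summaries at once.

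Several questions remain. The constants in our two exponents are far apart. The algorithm needs $\alpha\ge64$, and its dependence on $k$ is a polynomial of large degree, so we make no claim about its practical performance. Theorem~\ref{thm:lower} applies to general metrics, but Theorem~\ref{thm:upper} does not, and the exponent there may be larger. Finally, if internal nodes may send messages to their children, we prove only the weaker bound of Appendix~\ref{sec:feedback}.

\begin{thebibliography}{99}
\bibitem{ACHPWY13} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.}, 38(4), 2013.
\bibitem{BBM23} M.~de Berg, L.~Biabani, and M.~Monemizadeh. $k$-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
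\bibitem{BFLSY17} V.~Braverman, G.~Frahling, H.~Lang, C.~Sohler, and L.~F. Yang. Clustering high dimensional dynamic data streams. In \emph{ICML}, 2017.
\bibitem{CR10} A.~Chakrabarti and O.~Regev. An optimal randomized cell probe lower bound for approximate nearest neighbor searching. \emph{SIAM J. Comput.}, 39(5), 2010.
\bibitem{CCFM04} M.~Charikar, C.~Chekuri, T.~Feder, and R.~Motwani. Incremental clustering and dynamic information retrieval. \emph{SIAM J. Comput.}, 33(6), 2004.
\bibitem{CKMN01} M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan. Algorithms for facility location problems with outliers. In \emph{SODA}, 2001.
\bibitem{COP03} M.~Charikar, L.~O'Callaghan, and R.~Panigrahy. Better streaming algorithms for clustering problems. In \emph{STOC}, 2003.
\bibitem{EIM11} A.~Ene, S.~Im, and B.~Moseley. Fast clustering using MapReduce. In \emph{KDD}, 2011.
\bibitem{FMSSS10} J.~Feldman, S.~Muthukrishnan, A.~Sidiropoulos, C.~Stein, and Z.~Svitkina. On distributing symmetric streaming computations. \emph{ACM Trans. Algorithms}, 6(4), 2010.
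\bibitem{Gon85} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theor. Comput. Sci.}, 38, 1985.
\bibitem{GR22} C.~Grunau and V.~Rozho\v{n}. Adapting $k$-means algorithms for outliers. In \emph{ICML}, 2022. arXiv:2007.01118.
\bibitem{GLZ17} S.~Guha, Y.~Li, and Q.~Zhang. Distributed partial clustering. In \emph{SPAA}, 2017.
\bibitem{GL18} X.~Guo and S.~Li. Distributed $k$-clustering for data with heavy noise. In \emph{NeurIPS}, 2018. arXiv:1810.07852.
\bibitem{HLY19} K.~Hosseini, S.~Lovett, and G.~Yaroslavtsev. Optimality of linear sketching under modular updates. In \emph{CCC}, 2019.
\bibitem{HFHXW23} J.~Huang, Q.~Feng, Z.~Huang, J.~Xu, and J.~Wang. Fast algorithms for distributed $k$-clustering with outliers. In \emph{ICML}, 2023.
\bibitem{Ind03} P.~Indyk. Better algorithms for high-dimensional proximity problems via asymmetric embeddings. In \emph{SODA}, 2003.
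\bibitem{JKS24} S.~H.-C. Jiang, R.~Krauthgamer, and S.~Sapir. Moderate dimension reduction for $k$-center clustering. In \emph{SoCG}, 2024. arXiv:2312.01391.
\bibitem{JST11} H.~Jowhari, M.~Sa\u{g}lam, and G.~Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In \emph{PODS}, 2011.
\bibitem{KPSW25} S.~Khanna, A.~Padaki, K.~Singal, and E.~Waingarten. A polynomial space lower bound for diameter estimation in dynamic streams. arXiv:2510.04918, 2025.
\bibitem{KT02} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM}, 49(5), 2002.
\bibitem{MNSW98} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 57(1), 1998.
\bibitem{PSW26} A.~Padaki, K.~Singal, and E.~Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.
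\bibitem{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\end{thebibliography}

\appendix
\section{Allowing Feedback from Internal Nodes}\label{sec:feedback}

Suppose that every round is followed by a downward pass, in which each node may send messages of any length to its children. Only the upward messages are limited to $s$ bits.

\begin{theorem}
For all fixed $r,\alpha\ge1$ there are $k_0$ and $c>0$ with the following property. For $k\ge k_0$, every $r$-round $(\alpha,2)$-approximation with feedback on the complete binary tree has $s=\Omega(\nu^c)$.
\end{theorem}
\begin{proof}
Let $g=\lceil12r\alpha\rceil$ and $h=g^2$. A \emph{gadget} from $a$ to $y$ is a planted tree with one segment and $(o_0,o_1)=(a,y)$. Draw $y_0,a_1,\dots,a_r\sim\gamma$ independently, and start with $n_0=1$ leaf at position $y_0$. In stage $i=1,\dots,r$, replace each of the $n_{i-1}$ current leaves by an independent gadget of arity $M_i=Mn_{i-1}^2$, from $a_i$ to the position of that leaf. Then $n_i=M^hn_{i-1}^{2h+1}$, so $n_r=M^{1/c}$ with $c=2/((2h+1)^r-1)$. Let $M$ be the largest power of two with $n_r\le\nu/2$. We choose $D$, the rounding and the multiplicities as in Section~\ref{sec:final}.

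Every leaf of every stage has a position with law $\gamma$, and one final leaf is at $y_0$. By Lemma~\ref{lem:geometry}, except with probability $2n_re^{-D/2}$, each leaf of each gadget from $a_i$ to $y$ is within $4.5/g$ of $a_i\cos\psi+y\sin\psi$ for one of $g+1$ fixed angles $\psi$. This expression is $1$-Lipschitz in $y$. By induction, the final leaves are covered by $k_0=(g+1)^r$ balls of radius $4.5r/g$. As in Section~\ref{sec:final}, the algorithm outputs a center within $1/2$ of $y_0$ with probability at least $2/3-0.01$.

We now remove the first round together with the last stage. Draw $a_r$ publicly. For each gadget of stage $r$, publicly draw the first message of its root as if the gadget were a null tree at $a_r$. These messages and the coins determine all first-round communication above the gadgets, including the feedback. A leaf of stage $r-1$, which knows its position $y$, draws its gadget from $a_r$ to $y$ conditioned on the public message (arbitrarily if this is impossible). It simulates that gadget in the later rounds.

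Given the coins, $a_r$ and the earlier stages, the gadgets are independent. For each gadget, $a_r$ and $y$ are independent with law $\gamma$. Corollary~\ref{cor:blind}(a) therefore bounds the total variation error by $n_{r-1}h\sqrt{s/M_r}=h\sqrt{s/M}$.

After $r$ such steps no rounds remain, and the output is independent of $y_0$. Hence $2/3-0.01\le0.01+rh\sqrt{s/M}$. This gives $s\ge M/(4r^2h^2)=\Omega(\nu^c)$.
\end{proof}

\end{document}
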